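# ACCELERATED METHODS CANNOT FORGET THEIR INITIAL CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (n.d.) derived Nesterov's method from a differential equation with Hessian damping, and showed that it tolerates rapidly decaying gradient errors. We ask whether, when the errors persist, two runs which see the same errors at least approach each other. For Nesterov's method they do if the condition number $\kappa$ is below $6+4\sqrt2$, and they need not above it.

The cause is acceleration itself. For every $\kappa$ we find the exact trade-off, over all first order methods with predetermined coefficients, between the rate of convergence on quadratics and the rate at which two runs can separate. It is an explicit curve joining gradient descent to Chebyshev's method. The best rate of a periodically restarted method which forgets its initial condition is $1-(5.599\ldots+o(1))/\kappa$. In the convex case, every method in this class with rate $O(1/N^2)$ is exponentially sensitive to its initial condition.

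## 1 INTRODUCTION

Anonymous (n.d.) obtained Nesterov's method for a $\mu$-strongly convex, $L$-smooth function $f$ by discretizing

$$\begin{cases}\dot x=\sqrt\mu\,(v-x)-\beta\,(\nabla f(x)+e),\\ \dot v=\sqrt\mu\,(x-v)-\frac1{\sqrt\mu}(\nabla f(x)+e),\end{cases}\tag{Sto-ODE}$$

with Hessian damping coefficient $\beta=1/\sqrt L$. The accelerated rate is proved there for gradient errors $e$ which decay exponentially.

If the errors do not decay, convergence is lost, but a weaker property still makes sense. Run the method twice, with the same errors and different initial conditions. We say that it *forgets* if the distance between the runs always tends to zero. Gradient descent with step $1/L$ forgets, because each step is a contraction. Can an accelerated method forget?

Write $\kappa=L/\mu$. We show that (Sto-ODE) stops forgetting at $\kappa=19.46\ldots$, and Nesterov's method at $\kappa=6+4\sqrt2$.

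Our main result covers every method with predetermined coefficients, including those with long memory, varying steps or scheduled restarts. Let $\rho$ be the convergence factor per step on quadratics. Let $R$ be the worst factor per step by which two runs separate on smooth strongly convex functions. For $0\le a\le1$ put

$$\varepsilon(a)=\int_{\log\kappa}^\infty\sqrt{\frac{1+\sqrt{1+a^2\sinh^2t}}2}\,\frac{dt}{\sinh t},\qquad \tau(a)=\int_0^{\pi/2}\sqrt{\frac{1-\sqrt{1-a^2\sin^2t}}2}\,\frac{dt}{\sin t}.\tag{1}$$

Theorem 4.2 shows that the optimal trade-off is exactly the curve

$$\rho=\exp(-\varepsilon(a)),\qquad R=\exp(\tau(a)-\varepsilon(a)).\tag{Front}$$

At $a=0$ it gives gradient descent, $\rho=R=\rho_G:=\frac{\kappa-1}{\kappa+1}$. At $a=1$ it gives Chebyshev's rate $\rho=\rho_C:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, with $R=(1+\sqrt2)\rho_C$.

The lower bound on $R$ holds already in the plane and with exact gradients. It applies in particular to methods which converge at rate $\rho$ on all smooth strongly convex functions. For that stronger notion of rate we match it up to a constant factor, by increasing the Hessian damping. As in Anonymous (n.d.), errors are arbitrary sequences, and no bound on third derivatives is assumed. Methods whose coefficients adapt to the observed gradients are not covered.

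The closest earlier result is that of Attia & Koren (2021), who proved exponential sensitivity to the initial condition for Nesterov's method in the convex case. We find its exact exponent, and show that exponential sensitivity cannot be avoided. Trade-offs with other notions of robustness, at a polynomial cost, appear in Devolder et al. (2014) and Chen et al. (2018).

The difference of two runs satisfies a sector condition, which Lessard et al. (2016) used to analyze Nesterov's method numerically. Under such conditions the two ends of (Front) have known counterparts. Gradient descent has the best worst-case rate (Lessard & Seiler, 2020; Guille-Escuret et al., 2022), and Polyak's method converges globally for $\kappa<3+2\sqrt2$ (Ugrinovskii et al., 2022). Polynomials on complex sets were used for games by Azizian et al. (2020), and rotating planar counterexamples by Goujaud et al. (2023). Pasechnyuk-Vilensky & Takáč (2026) construct realizations of the Chebyshev polynomial with optimal first order response to a varying Hessian. To our knowledge, the curve (Front) and its optimality are new.

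## 2 A polynomial representation for the separation of two runs

### 2.1 From methods to polynomials

For $0\le\mu<L$, let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex, $L$-smooth functions on Euclidean spaces. Let $D\subset\mathbb C$ be the closed disc with diameter $[\mu,L]$. We write $\|P\|_S=\max_S|P|$, and we use $\Delta$ for the difference between two runs with the same errors.

**Definition 2.1.** *An $N$-step method is a recursion*

$$y_k=y_0-\sum_{j<k}h_{kj}\,(\nabla f(y_j)+e_j),\qquad 1\le k\le N,\tag{M}$$

*with output $y_N$. The real coefficients $h_{kj}$ may depend on $\mu,L,N$. Its residual polynomials are $P_k(\lambda)=1-\lambda\sum_{j<k}h_{kj}P_j(\lambda)$, and $P=P_N$. Put*

$$\rho=\|P\|_{[\mu,L]}^{1/N},\qquad \Gamma=\sup\frac{|\Delta y_N|}{|\Delta y_0|},\qquad R=\Gamma^{1/N},$$

*where the supremum is over $f\in\mathcal F_{\mu,L}$, errors, and pairs of distinct initial points. The restarted method repeats (M), using each output as the next input. It forgets if the difference of the outputs always tends to zero.*

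On a quadratic with Hessian $H$ and without errors, $y_N-x^*=P(H)(y_0-x^*)$. So convergence on quadratics involves only real curvatures. The difference of two runs can also see complex ones. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 2.2.** *Let $\lambda\in\operatorname{int}D$ and $\lambda_0\in(\mu,L)$. Let $y_k,\xi_k\in\mathbb C$ be finite families such that $y_k=y_l$ implies $\xi_k=\xi_l$. There is a $C^\infty$ function $f\in\mathcal F_{\mu,L}$ on $\mathbb R^2$ such that, for all $k$ and all small real $s$,*

$$\nabla f(y_k+s\xi_k)=\lambda_0y_k+s\lambda\xi_k.$$

*Proof.* We may assume that the $y_k$ are distinct. With $c=(L+\mu)/2$, define

$$H_k\zeta=c\,\zeta+(\lambda-c)\frac{\xi_k}{\bar\xi_k}\,\bar\zeta,$$

or $H_k=cI$ if $\xi_k=0$. This is a real symmetric map with $H_k\xi_k=\lambda\xi_k$. Its eigenvalues are $c\pm|\lambda-c|$ (or $c$), so they lie in $(\mu,L)$.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$, and set

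$$f(y)=\frac{\lambda_0}2|y|^2+\frac12\sum_k\chi(\delta\log|y-y_k|)\,\langle(H_k-\lambda_0I)(y-y_k),y-y_k\rangle.$$

For small $\delta>0$ the summands have disjoint supports. On the $k$th support, $D^2f=(1-\chi)\lambda_0I+\chi H_k+O(\delta)$. Hence $f\in\mathcal F_{\mu,L}$ for small $\delta$. Near $y_k$ we have $\nabla f(y)=\lambda_0y_k+H_k(y-y_k)$. □

**Proposition 2.3.** *Every method satisfies $\Gamma\ge\|P\|_D$, even if the supremum is restricted to $C^\infty$ functions on $\mathbb R^2$ and zero errors. If the restarted method forgets, then $\|P\|_D\le1$.*

*Proof.* Choose $\lambda_0\in(\mu,L)$ at which distinct polynomials among $P_0,\dots,P_N$ take distinct values. For $\lambda\in\operatorname{int}D$, apply Lemma 2.2 with $y_k=P_k(\lambda_0)$ and $\xi_k=P_k(\lambda)$. Then $y_k+s\xi_k$ is an error-free run for every small $s$. Thus $\Gamma\ge|P(\lambda)|$, which gives the first claim.

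Suppose that the restarted method forgets and that $\|P\|_D>1$. Forgetting on quadratics gives $\rho<1$. The open connected set $P(\operatorname{int}D)$ therefore meets the unit circle, and so contains a root of unity. Say $P(\lambda)^n=1$.

Regard $n$ repetitions as one method with $M=nN$ steps, so that $P_M(\lambda)=1$. Let $h_k\in\mathbb R^M$ be its rows of coefficients, padded with zeros, with $h_0=0$. Choose $\gamma\in\mathbb R^M$ orthogonal to $h_M$, but not orthogonal to any difference $h_k-h_l\notin\mathbb Rh_M$. Put $y_k=-h_k\cdot\gamma$ and $\xi_k=P_k(\lambda)$.

If $y_k=y_l$, then $h_k-h_l=th_M$ for some $t$, and $\xi_k-\xi_l=t(P_M(\lambda)-1)=0$. So Lemma 2.2 applies. With the errors $e_j=\gamma_j-\lambda_0y_j$, each $y_k+s\xi_k$ with $s$ small is a run which returns to its starting point $s$. Repeating these errors periodically contradicts forgetting. □

### 2.2 From polynomials to methods

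Two methods with the same polynomial can have different values of $\Gamma$. We now show that the bound in Proposition 2.3 can always be approached, with two vectors of memory. The factorization in the proof is the lossless lattice of filter design (Vaidyanathan, 1993). We use the variable

$$z=z_0-\frac{2\lambda}{L-\mu},\qquad z_0=\frac{L+\mu}{L-\mu}.\tag{2}$$

It maps $D$ to the unit disc, $[\mu,L]$ to $[-1,1]$, and $0$ to $z_0$.

**Theorem 2.4.** *Let $P$ be a real polynomial of degree at most $N$ with $P(0)=1$, and let $\delta>0$. There is an $N$-step method of the form (Lat) below with $\Gamma\le\|P\|_D+\delta$, whose residual polynomial is within $\delta$ of $P$ on $D$.*

*Proof.* Put $p(z)=P(\lambda)/\|P\|_D$. By the Fejér–Riesz theorem, there is a real polynomial $r$ of degree at most $N$ such that $\Phi_N=(p,r)^T$ has norm one on the unit circle.

Suppose that $\Phi_k$ has real coefficients, degree at most $k$, and norm one on the circle, where $k\ge1$. The $k$th Fourier coefficient of $|\Phi_k|^2$ vanishes, so the coefficients of $z^k$ and $z^0$ in $\Phi_k$ are orthogonal vectors. Choose an orthogonal matrix $O_k$ whose transpose sends them to the first and second coordinate axes respectively. Then

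$$\Phi_k(z)=O_k\begin{pmatrix}z&0\\0&1\end{pmatrix}\Phi_{k-1}(z),\tag{3}$$

where $\Phi_{k-1}$ has degree at most $k-1$ and norm one on the circle. The process ends with a constant unit vector $\Phi_0$.

Let $c_k$ be the first component of $\Phi_k(z_0)$. By (3), $\Phi_k(z_0)\ne0$. We may therefore apply arbitrarily small rotations to $\Phi_0,O_1,\dots,O_N$ in turn, redefining $\Phi_k$ by (3), so that every $c_k$ is nonzero.

The map $S_k(y)=z_0y-\frac2{L-\mu}(\nabla f(y)+e_k)$ is nonexpansive, because $\nabla f-\frac{L+\mu}2I$ is $\frac{L-\mu}2$-Lipschitz. Start from $(s_0,t_0)^T=\Phi_0y_0$ and iterate

$$y_k=\frac{s_k}{c_k},\qquad\begin{pmatrix}s_{k+1}\\t_{k+1}\end{pmatrix}=O_{k+1}\begin{pmatrix}c_kS_k(y_k)\\t_k\end{pmatrix}.\tag{Lat}$$

By induction, $(s_k,t_k)^T$ equals $\Phi_k(z_0)y_0$ plus a linear combination of the earlier perturbed gradients. So (Lat) has the form (M). Its residual polynomial is the first component of $\Phi_N(z)/c_N$.

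The quantity $|\Delta s_k|^2+|\Delta t_k|^2$ starts at $|\Delta y_0|^2$ and never increases. Hence $\Gamma\le1/|c_N|$. As the small rotations tend to the identity, the residual polynomial tends to $P$ and $1/c_N$ tends to $\|P\|_D$. □

## 3 Liapunov analysis

We first treat the schemes of Anonymous (n.d.). Write $g_k=\nabla f(y_k)+e_k$. Started from $x_0=v_0$ and stopped at $x_N$, each scheme is an $N$-step method, whose separation factor we denote by $R_N$. The proofs for this section are in Appendix C.

### 3.1 Convex case: discrete time

With $\theta_k=2/(k+2)$, Nesterov's method reads

$$y_k=(1-\theta_k)x_k+\theta_kv_k,\qquad x_{k+1}=y_k-\frac{g_k}L,\qquad v_{k+1}=v_k-\frac{g_k}{L\theta_k}.\tag{Sto-C}$$

**Proposition 3.1.** *Let $\mu=0$ and $Q_k=\frac12|\Delta x_k|^2+\theta_k^2|\Delta v_k|^2$. Then $Q_{k+1}\le2Q_k$, and $R_N\to\sqrt2$.*

Exponential growth is due to Attia & Koren (2021). The proposition identifies its base.

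### 3.2 Strongly convex case: continuous and discrete time

Put $q=1/\sqrt\kappa$. A single function in $\mathcal F_{\mu,L}$ supplies the counterexamples:

$$f_0(x)=\frac\mu2|x|^2+\frac{L-\mu}2(|x|-1)_+^2,\qquad x\in\mathbb R^2.$$

**Proposition 3.2.** *Let $\beta=1/\sqrt L$. If $q^3+6q^2+3q>1$, that is, $\kappa<19.46\ldots$, then (Sto-ODE) forgets. If $q^3+6q^2+3q<1$, there are two solutions for $f_0$, with the same bounded error, which stay at a constant positive distance.*

In discrete time we take a step $0<h\le1/\sqrt L$ and damping $\beta=1/(Lh)$. With $\alpha=h\sqrt\mu$, the discretization of Anonymous (n.d.) becomes

$$y_k=\frac{x_k+\alpha v_k}{1+\alpha},\qquad x_{k+1}=y_k-\frac{g_k}L,\qquad v_{k+1}=(1-\alpha)v_k+\alpha y_k-\frac\alpha\mu g_k.\tag{Sto-SC}$$

Nesterov's method is the case $h=1/\sqrt L$.

**Proposition 3.3.** *Let $h=1/\sqrt L$ and $Q_k=\frac12|\Delta x_k|^2+q^2|\Delta v_k|^2$. Then*

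$$Q_{k+1}\le2(1-q)^2Q_k,\qquad R_N\to\sqrt2\,(1-q).$$

*In particular, Nesterov's method forgets if $\kappa<6+4\sqrt2$. If $\kappa>6+4\sqrt2$, there are two runs for $f_0$, with the same bounded errors, which stay at a constant positive distance.*

The upper bounds here are sector estimates of the kind computed by Lessard et al. (2016). For comparing two runs, they turn out to be sharp. Stronger damping slows both convergence and separation.

**Proposition 3.4.** *For $0<h\le1/\sqrt L$, the scheme (Sto-SC) satisfies*

$$\limsup R_N\le(1-h\sqrt\mu)(1+2Lh^2).$$

*Without errors, $E_k=f(x_k)-f^*+\frac\mu2|v_k-x^*|^2$ satisfies $E_{k+1}\le(1-h\sqrt\mu)E_k$ for every $f\in\mathcal F_{\mu,L}$.*

The estimate for $E_k$ follows the standard argument, see Wilson et al. (2016).

## 4 General accelerated methods

### 4.1 Convex case

**Theorem 4.1.** *Let $\mu=0$ and $T\ge40N$. Suppose that an $N$-step method, without errors, satisfies $f(y_N)-f^*\le\frac L{2T}|y_0-x^*|^2$ for every quadratic $f\in\mathcal F_{0,L}$ with a minimizer $x^*$. Then*

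$$\Gamma\ge\exp\Big(\frac T{160N}-1\Big).$$

Thus a rate $O(1/N^2)$ forces exponential growth of $\Gamma$. If $\Gamma$ grows polynomially, the rate is at best of order $1/(N\log N)$. We deduce the theorem from the strongly convex case in Appendix B.

### 4.2 Strongly convex case

**Theorem 4.2.** *Let $\kappa>1$ and $0<a<1$, and let $\varepsilon=\varepsilon(a)$, $\tau=\tau(a)$ be given by (1).*

*(i) For every $N$, every $N$-step method with $\rho\le\exp(-\varepsilon)$ satisfies*

$$R\ge\|P\|_D^{1/N}\ge\exp(\tau-\varepsilon).$$

*(ii) For every $\delta>0$, there is a method of the form (Lat) with $\rho\le\exp(-\varepsilon+\delta)$ and $R\le\exp(\tau-\varepsilon+\delta)$.*

By Section 2, we must decide how small a polynomial can be on a disc and on its diameter at the same time. This is an obstacle problem, whose solution is constructed in Appendix A.

**Lemma 4.3.** *Let $I=[-1,1]$, and let $A=\{z:|z|=1,\ |\operatorname{Im}z|\ge a\}$. There is a continuous subharmonic function $V$ on $\mathbb C$, invariant under conjugation and harmonic off $I\cup A$, such that $V(z)=\log|z|+O(1)$ at infinity and*

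$$V=0\ \text{on }I,\qquad V=\tau\ \text{on }A,\qquad V\le\tau\ \text{on }\{|z|\le1\},\qquad V(z_0)=\varepsilon.$$

*Proof of Theorem 4.2.* (i) The first inequality is Proposition 2.3. For the second, write $p(z)=P(\lambda)$ in the variable (2), and suppose that $\|P\|_D^{1/N}<\exp(\tau-\varepsilon)$. The function

$$U=\frac1N\log|p|+\varepsilon-V$$

is subharmonic on the connected set $\Omega=\mathbb C\setminus(I\cup A)$. It is bounded above near infinity, so it extends subharmonically there. It is upper semicontinuous on $\mathbb C$, with $U\le0$ on $I$ and $U<0$ on $A$. The strong maximum principle gives $U<0$ on $\Omega$. But $p(z_0)=1$, so $U(z_0)=0$, a contradiction.

(ii) By the Riesz representation, $V(z)=\int\log|z-\zeta|\,d\nu(\zeta)+\text{const}$, where $\nu$ is a probability measure on $I\cup A$ invariant under conjugation. For even $N$, choose $N$ points $\zeta_{j,N}\in I\cup A$, in conjugate pairs, whose empirical measures converge weakly to $\nu$. Put

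$$p_N(z)=\prod_{j=1}^N\frac{z-\zeta_{j,N}}{z_0-\zeta_{j,N}}.$$

This is a real polynomial with $p_N(z_0)=1$.

The kernel $\log|z-\zeta|$ is jointly upper semicontinuous, and $\log|z_0-\zeta|$ is continuous on $I\cup A$. Hence, whenever $z_N\to z$,

$$\limsup\frac1N\log|p_N(z_N)|\le V(z)-V(z_0).$$

This is the principle of descent (Saff & Totik, 1997). Applying it along subsequences of maximum points gives

$$\limsup\frac1N\log\|p_N\|_I\le-\varepsilon,\qquad\limsup\frac1N\log\|p_N\|_{\{|z|\le1\}}\le\tau-\varepsilon.$$

Take $N$ large and apply Theorem 2.4 with a sufficiently small tolerance. □

The next two consequences are proved in Appendix B.

**Corollary 4.4.** *If a method has $\rho\le r<\rho_G$, then*

$$\log\frac Rr\ \ge\ \frac\pi{16}\Big(\kappa-\frac1\kappa\Big)\log^2\frac{\rho_G}r.$$

*The constant $\pi/16$ is best possible.*

**Corollary 4.5.** *Let $\rho^*(\kappa)$ be the infimum of $\rho$ over all restarted methods which forget. If $\kappa\le3+2\sqrt2$, then $\rho^*=\rho_C$. Otherwise $\rho^*=\exp(-\varepsilon(a^*))>\rho_C$, where $a^*\in(0,1)$ is the unique solution of $\tau(a)=\varepsilon(a)$. As $\kappa\to\infty$,*

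$$\rho^*(\kappa)=1-\frac{c^*+o(1)}\kappa,\qquad c^*=\frac{\pi\cos\phi_0}{\sin^2\phi_0}=5.599\ldots,$$

*where $\phi_0\in(0,\pi/2)$ solves $\phi_0+\tan\phi_0=\pi/2$.*

The corresponding constant for gradient descent is $2$. So for large $\kappa$, forgetting permits a speed-up by a factor of about $2.8$, and no more.

**Remark 4.6.** *By Proposition 3.4, (Sto-SC) converges on all of $\mathcal F_{\mu,L}$ with distance factor $r=\sqrt{1-h\sqrt\mu}$, and $\limsup\log R_N\le8\kappa\log^2(1/r)$. Thus varying the Hessian damping matches Corollary 4.4 up to a constant factor whenever $\kappa\log(1/r)$ is large. Nesterov's method does not lie on (Front). For large $\kappa$, its rate $1-q$ on quadratics corresponds to $a\to1/4$, where the optimal separation factor is $\exp\tau(1/4)\approx1.22$ rather than $\sqrt2$.*

## References

Anonymous. Nesterov's method is the discretization of a differential equation with Hessian damping. Manuscript under double-blind review, n.d.

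Amit Attia and Tomer Koren. Algorithmic instabilities of accelerated gradient descent. In *Advances in Neural Information Processing Systems*, 2021.

Waïss Azizian, Damien Scieur, Ioannis Mitliagkas, Simon Lacoste-Julien, and Gauthier Gidel. Accelerating smooth games by manipulating spectral shapes. In *AISTATS*, 2020.

Yuansi Chen, Chi Jin, and Bin Yu. Stability and convergence trade-off of iterative optimization algorithms. *arXiv:1804.01619*, 2018.

Olivier Devolder, François Glineur, and Yurii Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75, 2014.

Baptiste Goujaud, Adrien Taylor, and Aymeric Dieuleveut. Provable non-accelerations of the heavy-ball method. *arXiv:2307.11291*, 2023.

Charles Guille-Escuret, Baptiste Goujaud, Adam Ibrahim, and Ioannis Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. In *Advances in Neural Information Processing Systems*, 2022.

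Hassan K. Khalil. *Nonlinear Systems*. Prentice Hall, third edition, 2002.

Stefan Kindermann. Optimal-order convergence of Nesterov acceleration for linear ill-posed problems. *Inverse Problems*, 37, 2021.

Laurent Lessard, Benjamin Recht, and Andrew Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1):57–95, 2016.

Laurent Lessard and Peter Seiler. Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate. In *American Control Conference*, 2020.

Dmitry Pasechnyuk-Vilensky and Martin Takáč. Chebyshev-exact acceleration under gradient variation. *arXiv:2612.31611*, 2026.

Edward B. Saff and Vilmos Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

Gábor Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

Valery Ugrinovskii, Ian R. Petersen, and Iman Shames. Global convergence and asymptotic optimality of the heavy ball method for a class of nonconvex optimization problems. *IEEE Control Systems Letters*, 6, 2022.

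P. P. Vaidyanathan. *Multirate Systems and Filter Banks*. Prentice Hall, 1993.

Ashia C. Wilson, Benjamin Recht, and Michael I. Jordan. A Lyapunov analysis of momentum methods in optimization. *arXiv:1611.02635*, 2016.

## A Proof of Lemma 4.3

**Construction.** Put $m=\sqrt{1-a^2}$. The map $J=(z^2+1)/(z^2-1)$ sends the open fourth quadrant conformally onto the upper half-plane $\mathbb H$. It sends $\exp(-it)$ to $i\cot t$, so the part of $A$ in the quadrant becomes the slit $i(0,m/a]$. Therefore

$$u=\sqrt{m^2+a^2J^2},\qquad\operatorname{Im}u>0,$$

maps the quadrant with $A$ removed conformally onto $\mathbb H$. Using principal square roots, define

$$\psi(u)=\frac a{\sqrt2}\,\frac u{(u-1)\sqrt{u+1}\sqrt{u+m}\sqrt{u-m}},\qquad F(u)=\int_u^\infty\psi(w)\,dw.$$

The function $F$ is holomorphic on $\mathbb H$. It is continuous up to the boundary, including infinity, except at $u=1$. Set $V(z)=\operatorname{Re}F(u(z))$, and extend $V$ by even reflection in both axes.

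The derivative of $\operatorname{Re}F$ in the upward direction is $\operatorname{Im}\psi$. The boundary pieces correspond as follows.

| Piece in the $z$-plane | Range of $u$ | Values of $\psi$ |
|---|---|---|
| $0<z<1$ | $(-\infty,-1)$ | positive imaginary |
| from $0$ to $-i$ | $(-1,-m)$ | negative |
| the two sides of the arc | $(-m,m)$ | imaginary |
| from $-i$ to $-i\infty$ | $(m,1)$ | negative |
| $z>1$ | $(1,\infty)$ | positive |

**Values.** Since $F(\infty)=0$, the first row gives $V=0$ on $I$. By the next two rows, $V$ is constant on both sides of the arc, with value

$$\int_{-1}^{-m}|\psi|\,du=\frac a{\sqrt2}\int_m^1\frac{u\,du}{(1+u)\sqrt{(1-u)(u^2-m^2)}}=\tau(a).$$

The last equality uses the substitution $u^2=1-a^2\sin^2t$. In particular $V$ is continuous on $\mathbb C$.

We have $J(z_0)=\cosh\log\kappa$, so the substitution $u^2=1+a^2\sinh^2t$ gives $V(z_0)=\varepsilon(a)$. The residue of $\psi$ at $1$ is $1/2$, and $u-1\sim2a^2/z^2$ as $z\to\infty$. Hence $V=\log|z|+O(1)$.

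**Subharmonicity.** Where $\psi$ is real, the normal derivative vanishes, and $V$ is harmonic across the axis by reflection. Along $I$, the derivatives of $V$ in both directions away from $I$ are positive, except at $0$ and $\pm1$.

The two sides of a point of the arc correspond to $u=\pm s$, with $0<s<m$. The factor $|du/dz|=a^2|JJ'|/s$ is the same on both sides. So the sum of the two derivatives away from the arc has the sign of

$$\operatorname{Im}\psi(s)+\operatorname{Im}\psi(-s)=\frac{as}{\sqrt{2(m^2-s^2)(1-s^2)}}\Big(\frac1{\sqrt{1-s}}-\frac1{\sqrt{1+s}}\Big)>0.$$

Thus the distributional Laplacian of $V$ is nonnegative outside a finite set. That set is removable, because $V$ is continuous.

**The bound on the disc.** The rest of the quarter circle corresponds to $u=iy$ with $y>0$. There

$$\psi(iy)=-\frac{ay\sqrt{1+iy}}{\sqrt2\,(1+y^2)\sqrt{y^2+m^2}}$$

has negative imaginary part. So $\operatorname{Re}F(iy)$ decreases from its value $\tau$ at $y=0$. Hence $V\le\tau$ on the unit circle, and on the disc by the maximum principle. □

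## B Proofs of Corollaries 4.4 and 4.5 and Theorem 4.1

The function $\varepsilon$ is continuous and strictly increasing, with $\varepsilon(0)=\log(1/\rho_G)$ and $\varepsilon(1)=\log(1/\rho_C)$. Chebyshev's extremal theorem gives $\rho^N\ge2/(\rho_C^N+\rho_C^{-N})$, so $\rho>\rho_C$ for every method. Also $\tau(1)=\log(1+\sqrt2)$, and

$$\frac{\tau(a)}a=\frac1{\sqrt2}\int_0^{\pi/2}\frac{dt}{\sqrt{1+\sqrt{1-a^2\sin^2t}}}\quad\text{is increasing, with limit }\frac\pi4\text{ at }a=0.\tag{4}$$

*Proof of Corollary 4.4.* For $x\ge0$,

$$\sqrt{x/2}\le\sqrt{\tfrac12\big(1+\sqrt{1+x^2}\big)}\le1+\sqrt{x/2}.$$

For $t\ge\log\kappa$, we have $(1-\kappa^{-2})\exp t\le2\sinh t\le\exp t$. Inserting these bounds in (1) gives

$$2\sqrt{\frac a\kappa}\le\varepsilon(a)\le\varepsilon(0)+2\sqrt{\frac a{\kappa-1/\kappa}}.\tag{5}$$

Since $\rho_C<r<\rho_G$, we can write $r=\exp(-\varepsilon(a))$ with $0<a<1$. Theorem 4.2(i), (4) and (5) yield

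$$\log\frac Rr\ge\tau(a)\ge\frac{\pi a}4\ge\frac\pi{16}\Big(\kappa-\frac1\kappa\Big)(\varepsilon(a)-\varepsilon(0))^2.$$

By Theorem 4.2(ii), the first inequality can be approached arbitrarily closely. By (5), the two sides of the last have ratio tending to one as $\kappa\to\infty$ with $a$ fixed. Letting $a\to0$ afterwards and using (4) shows that the constant is optimal. □

*Proof of Corollary 4.5.* By (4), $\tau'\ge\pi/4$. Differentiating (1) and substituting $u^2=1+a^2\sinh^2t$, with lower limit $u_0>1$, we get

$$\varepsilon'(a)=\frac1{2\sqrt2}\int_{u_0}^\infty\frac{du}{\sqrt{(1+u)(u^2-1+a^2)}}<\frac1{2\sqrt2}\int_1^\infty\frac{du}{(1+u)\sqrt{u-1}}=\frac\pi4.$$

So $\tau-\varepsilon$ is strictly increasing. It is negative at $0$, and it is positive at $1$ exactly when $\kappa>3+2\sqrt2$. Put $a^*=1$ if $\kappa\le3+2\sqrt2$.

For $a<a^*$, Theorem 4.2(ii) gives methods with $R<1$, and these forget when restarted. Hence $\rho^*\le\exp(-\varepsilon(a^*))$. For $a^*<a<1$, a method with $\rho\le\exp(-\varepsilon(a))$ has $\|P\|_D>1$ by Theorem 4.2(i). By Proposition 2.3 it does not forget. Together with $\rho>\rho_C$, this proves $\rho^*=\exp(-\varepsilon(a^*))$.

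For the asymptotics, substitute $a\sinh t=2\cos\varphi/\sin^2\varphi$ in (1). If $\phi$ is the value of $\varphi$ at $t=\log\kappa$, then

$$\varepsilon(a)=\frac a2\int_0^\phi(1+\sec^2\varphi)\tanh t\,d\varphi=\frac a2(\phi+\tan\phi)\,(1+O(\kappa^{-2})).$$

As $\kappa\to\infty$, we have $\tau(a^*)=\varepsilon(a^*)\le\varepsilon(1)\to0$. So $a^*\to0$ and $\tau(a^*)\sim\pi a^*/4$. It follows that $\phi\to\phi_0$ and $\kappa a^*\to4\cos\phi_0/\sin^2\phi_0$. Thus $\kappa\,\varepsilon(a^*)\to c^*$. □

*Proof of Theorem 4.1.* The hypothesis gives $\lambda P(\lambda)^2\le L/T$ on $[0,L]$. Put $\kappa=T\exp(-2)>5.4N$, and restrict the method to $\mathcal F_{L/\kappa,L}\subset\mathcal F_{0,L}$. On this class, $\rho\le r:=\exp(-1/N)$. Moreover,

$$\log\frac1{\rho_G}\le\frac2{\kappa-1}<\frac1{2N},\qquad\kappa-\frac1\kappa>0.96\,\kappa.$$

Corollary 4.4 now gives

$$\log\Gamma\ge-1+\frac{0.96\,\pi\kappa}{64N}\ge-1+\frac T{160N}.\qquad\square$$

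## C Proofs for Section 3

We use two facts. First, expanding the squares shows that, for vectors $X,Y,w$ and $Z=X+Y-w$,

$$\tfrac12|Z|^2+|Y-w|^2=2\big(\tfrac12|X|^2+|Y|^2\big)-2\langle w,Z\rangle-\tfrac12|X-Y-w|^2.\tag{6}$$

Second, in the variable $\sigma=(L-\lambda)/(L-\mu)$, the disc $D$ becomes $|\sigma-\frac12|\le\frac12$. At its boundary point $\sigma_*=(4+2i)/5$, the equation

$$\zeta^2-2\sigma\zeta+\sigma=0\tag{7}$$

has roots $1+i$ and $\sigma_*/(1+i)$. The larger modulus is $\sqrt2$.

### C.1 Convex case

*Proof of Proposition 3.1.* Take $X=(1-\theta_k)\Delta x_k$, $Y=\theta_k\Delta v_k$ and $w=\Delta g_k/L$. Then $Z=\Delta x_{k+1}$ and $Y-w=\theta_k\Delta v_{k+1}$. Co-coercivity gives $\langle w,Z\rangle\ge0$. Since $\theta_{k+1}\le\theta_k$, (6) yields $Q_{k+1}\le2Q_k$. Hence $\limsup R_N\le\sqrt2$.

For the lower bound, put $g_k=\lambda y_k$ and $x_0=v_0=1$. Then $x_1=\sigma$, and for $k\ge1$,

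$$x_{k+1}=\sigma\Big(x_k+\frac{k-1}{k+2}(x_k-x_{k-1})\Big).$$

With $s^2=\sigma$ and $x_k=s^{k+1}G_{k-1}(s)$, this becomes

$$(k+2)G_k=(2k+1)sG_{k-1}-(k-1)G_{k-2}.$$

So $G_n$ is the Gegenbauer polynomial of index $3/2$, normalized by $G_n(1)=1$, as observed by Kindermann (2021). For $s\notin[-1,1]$, we have $|G_n(s)|^{1/n}\to\max_\pm|s\pm\sqrt{s^2-1}|$ (Szegő, 1975, Section 8.21). Thus $|x_N|^{1/N}$ tends to the largest modulus of a root of (7). Take $\sigma=\sigma_*$ and apply Proposition 2.3. □

### C.2 Strongly convex case

**Lemma C.1.** *For every $\lambda\in\operatorname{int}D$, there are $b\ne b'$ in $\mathbb C$ with $\lambda b-\nabla f_0(b)=\lambda b'-\nabla f_0(b')$.*

*Proof.* For $|b|>1$, we have $\lambda b-\nabla f_0(b)=(L-\mu)(b/|b|-\sigma b)$. Take $b=r\exp(i\phi)$ and $b'=r'\exp(-i\phi)$. The required equality becomes

$$\frac{r+r'}2-i\,\frac{r-r'}2\cot\phi=\frac1\sigma.$$

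Since $\operatorname{Re}(1/\sigma)>1$, it has a solution with $r,r'>1$ for small $\phi>0$. □

*Proof of Proposition 3.2.* Rescale $f$ and time so that $L=1$ and $\mu=q^2$. Write $g=\nabla f(x)+e$. The transfer function from $-g$ to $x$ is $(s+1+q)/(s(s+2q))$, with no cancellation. The feedback $g=\lambda x$ has characteristic polynomial

$$\chi_\lambda(s)=s(s+2q)+\lambda(s+1+q).$$

A direct computation gives

$$\operatorname{Re}\big(\chi_L(i\omega)\overline{\chi_\mu(i\omega)}\big)=(\omega^2-q-q^2)^2+(q^3+6q^2+3q-1)\,\omega^2.\tag{8}$$

We use the circle criterion in the following form (Khalil, 2002, Theorem 7.1 and its proof). If $\chi_\mu$ is Hurwitz and (8) is positive for all real $\omega$, then the scalar system has a positive definite quadratic form $Q$ in its state, and a constant $c>0$, such that $\dot Q\le-cQ-(g-\mu x)(Lx-g)$ for every input $g$.

These hypotheses hold when $q^3+6q^2+3q>1$. Apply the inequality to each coordinate of the difference of two solutions, and sum. Since $\langle\Delta g-\mu\Delta x,L\Delta x-\Delta g\rangle\ge0$, the difference decays exponentially.

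If $q^3+6q^2+3q<1$, then (8) is negative at $\omega^2=q+q^2$. Define $\lambda$ by $\chi_\lambda(i\omega)=0$. Then $\operatorname{Re}\big((L-\lambda)\overline{(\mu-\lambda)}\big)<0$, so $\lambda\in\operatorname{int}D$. The linear system with $g=\lambda x$ has a solution with $x=\exp(i\omega t)$. Multiply it by the numbers $b$ and $b'$ of Lemma C.1. Since $f_0$ is radial, both products solve (Sto-ODE) with the error $e(t)=(\lambda b-\nabla f_0(b))\exp(i\omega t)$. □

For (Sto-SC), put

$$u_k=\alpha\Delta v_k,\qquad w_k=\frac{\Delta g_k-\mu\Delta y_k}L,\qquad\eta=Lh^2,\qquad c=\frac{1-q^2}{1+\alpha}.$$

Then

$$\Delta x_{k+1}=c(\Delta x_k+u_k)-w_k,\qquad u_{k+1}=(1-\alpha)u_k-\eta w_k,\qquad\langle w_k,\Delta x_{k+1}\rangle\ge0.\tag{9}$$

The inequality is co-coercivity for $f-\frac\mu2|\cdot|^2$.

*Proof of Proposition 3.3.* Here $\alpha=q$, $\eta=1$ and $c=1-q$. Apply (6) with $X=(1-q)\Delta x_k$ and $Y=(1-q)u_k$. By (9), $Q_{k+1}\le2(1-q)^2Q_k$. This factor is below one exactly when $\kappa<6+4\sqrt2$.

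With $g_k=\lambda y_k$, the sequence $\tilde x_k=x_k/(1-q)^k$ satisfies $\tilde x_{k+1}=\sigma(2\tilde x_k-\tilde x_{k-1})$, whose characteristic equation is (7). Starting from $x_0=v_0=1$ gives $\tilde x_1=(1+q)\sigma$. At $\sigma=\sigma_*$ this differs from the smaller root, so $|x_N|^{1/N}\to\sqrt2(1-q)$. Proposition 2.3 gives the limit of $R_N$.

Now let $\sqrt2(1-q)>1$. The spectral radius of the linear scheme is $(1-q)/\sqrt2<1$ at $\sigma=1/2$, and it exceeds one at $\sigma_*$. At some point of the open segment between them, the scheme therefore has an eigenvalue $\zeta$ with $|\zeta|=1$. The corresponding $\lambda$ lies in $\operatorname{int}D$.

An eigenvector has $y_0\ne0$, since $y_0=0$ would give $x_1=0$ and hence $x_0=v_0=0$. So there is a solution with $y_k=\zeta^k$. Its multiples by $b$ and $b'$ are runs for $f_0$ with the common errors $e_k=(\lambda b-\nabla f_0(b))\zeta^k$. □

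*Proof of Proposition 3.4.* We have $\eta\le1$ and $c\le1-\alpha$. Put $p_k=u_k-\eta\Delta x_k$. By (9),

$$p_{k+1}=(1-\alpha-\eta c)\,p_k+\eta(1-\alpha-c-\eta c)\,\Delta x_k,\qquad|\Delta x_{k+1}|\le c\,|p_k+(1+\eta)\Delta x_k|.$$

Therefore

$$\begin{aligned}|p_{k+1}|+\eta|\Delta x_{k+1}|&\le(1-\alpha)|p_k|+(1-\alpha+2\eta c)\,\eta|\Delta x_k|\\&\le(1-\alpha)(1+2\eta)\big(|p_k|+\eta|\Delta x_k|\big),\end{aligned}$$

which proves the bound on $R_N$.

For the convergence rate, take $e=0$, $x^*=0$ and $f^*=0$. Convexity of $|\cdot|^2$ and the identity $\alpha(v_k-y_k)=y_k-x_k$ give

$$\frac\mu2|v_{k+1}|^2\le(1-\alpha)\Big(\frac\mu2|v_k|^2+\langle g_k,x_k-y_k\rangle\Big)+\alpha\Big(\frac\mu2|y_k|^2-\langle g_k,y_k\rangle\Big)+\frac{h^2}2|g_k|^2.$$

Add $f(x_{k+1})\le f(y_k)-\frac1{2L}|g_k|^2$, and use $h^2\le1/L$ together with

$$f(y_k)+\langle g_k,x_k-y_k\rangle\le f(x_k),\qquad f(y_k)-\langle g_k,y_k\rangle+\frac\mu2|y_k|^2\le0.$$

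This gives $E_{k+1}\le(1-\alpha)E_k$. □
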